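\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}

\title{Exponential quantum advantage with a single qubit\\ over Gaussian probes of unlimited energy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Coupling one qubit to a bosonic sensor was recently shown to reduce exponentially the number of measurements needed to learn a Fourier coefficient of a classical signal. That separation rests on an energy cap, and it disappears if the Gaussian competitor may concentrate its photons in a few shots. We prove an exponential single-qubit advantage that holds however much energy the competitor spends. One qubit lets an $n$-mode sensor estimate any Fourier series coefficient of order at most $k$, of an arbitrary signal, from $O(1)$ queries made before the coefficient is named. Gaussian probes entangled with $m<n$ idler modes need $(k+1)^{\Omega(n-m)}$ queries, even with unlimited squeezing and arbitrary collective non-Gaussian readout. Exponential separations also hold for one explicit observable fixed in advance, and for a single oscillator sensing a waveform. At every energy of at least one photon per mode, we show that one qubit is optimal among all quantum protocols up to a constant factor, and we determine the Gaussian exponent up to a constant factor. The original query separation is the case $n=1$ of these bounds.
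\end{abstract}

\section{Introduction}

Quantum information processing can shorten experiments exponentially~\cite{Huang}. For classical fields, which act on a bosonic sensor as random displacements, such savings have been obtained from entanglement~\cite{Oh,Liu,CDK,Park} and from squeezing~\cite{CDK,Baiju,Mele}. Kannan \emph{et al.}~\cite{Kannan} obtained them from a single ancilla qubit. Their main theorem states that, at probe energy $O(k)$, a qubit-assisted oscillator learns the $k$th Fourier coefficient of any signal from $O(k)$ queries, whereas Gaussian probes and measurements need $\exp(\Omega(k))$.

Polloreno and Smith~\cite{PS} have since shown that this gap depends on how photons are counted. The qubit protocol uses a rare bright branch of a superposition, while the lower bound caps every Gaussian preparation separately. A Gaussian sensor that squeezes strongly in a fraction of its shots also needs only $O(k)$ queries at mean energy $k$. For one prescribed coefficient, the best quantum advantage at equal mean energy is then a constant factor. This raises the question of whether one qubit gives an exponential advantage, for arbitrary signals, that no accounting of energy can remove.

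In this paper we show that it does. We pass from one coefficient of one mode to the Fourier spectrum of $n$ modes, and we solve this problem both for qubit-assisted sensors and for Gaussian probes. The solution recovers the query bounds of Ref.~\cite{Kannan} and extends their lower bound to arbitrary readout. As $n$ grows, the energy restriction can be dropped altogether. The closest earlier result of this kind, also in Ref.~\cite{Kannan}, is a gap of $\exp(\Omega(n/\log n))$. It assumes a weak signal and a competitor with Gaussian readout and no idlers.

\section{Exponential advantage at any energy}

A signal is a probability law $P$ on $\R^{2n}$. Each query draws a fresh $\alpha\sim P$ and displaces the $n$ sensor modes by $\alpha$. The Fourier coefficients of the signal are $\lambda_P(\zeta)=\E_{\alpha\sim P}\,e^{i\zeta\cdot\alpha}$, and those with $\zeta\in\sqrt{2\pi}\,\{-k,\dots,k\}^{2n}$ form its \emph{order-$k$ spectrum}. A protocol learns the spectrum if, after its last query, it can estimate any one requested coefficient to accuracy $\epsilon$. We take $\epsilon$ to be a small constant unless it is displayed. Nothing is assumed about $P$.

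Our benchmark is the class of \emph{Gaussian-probe protocols}. These expose Gaussian states to the signal, possibly entangled with $m$ idler modes. They may randomize, adapt, store all outputs in an unlimited quantum memory, and measure them jointly in any way. The class contains the conventional protocols of Ref.~\cite{Kannan} and the occasional-squeezing strategy of Ref.~\cite{PS}.

\begin{theorem}[Exponential advantage at unlimited Gaussian energy]\label{thm:main}
An $n$-mode sensor with one ancilla qubit, no idlers and probe energy $O(n^2k^2)$ learns the order-$k$ spectrum of any signal from $O(1)$ queries, with $O(n\log(2nk))$ control operations per query. Any Gaussian-probe protocol with $m\le n$ idlers, whatever its energy and readout, needs at least
\[
\frac12\left(\frac{2k+1}{2.7}\right)^{n-m}
\]
queries.
\end{theorem}

\noindent The gap is exponential in $n$ already for $k=1$, even if $99\%$ of the sensor modes have an idler. The qubit protocol uses no rare bright branch. Averaged over its measurement record, its probe is a mixture of coherent states that each have energy $O(n^2k^2)$.

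We next ask how both costs vary with energy, and whether a larger quantum processor could do better than one qubit.

\begin{theorem}[Optimal costs at finite energy]\label{thm:tight}
Let $E\ge n$ and $s=nk^2/E$. At mean probe energy $E$, one qubit suffices to learn the order-$k$ spectrum from $O((1+ns)/\epsilon^2)$ queries, and every quantum protocol needs $\Omega((1+ns)/\epsilon^2)$. At constant accuracy, the best Gaussian-probe protocol with $m\le n$ idlers and energy cap $E$ uses $\exp(\Theta(\Gamma))$ queries up to a constant factor, where
\begin{equation}\label{eq:Gamma}
\Gamma=s+n\log(1+s)+(n-m)\log(1+k).
\end{equation}
\end{theorem}

\noindent Setting $n=1$ and $E=k$ gives $\Theta(k)$ against $\exp(\Theta(k))$, which is the separation of Ref.~\cite{Kannan} up to the unit of frequency. The same $O(k)$ queries now serve any of $(2k+1)^2$ coefficients. The lower bound $\exp(\Omega(k))$ holds for arbitrary readout, even when a frequency of size $k$ is announced in advance. Setting instead $k=1$ and $E=n$ gives the same scaling in the parameter $n$, namely energy $n$ and $O(n)$ queries against $\exp(\Omega(n))$. For $m\le0.99n$ this lower bound comes also from the last term of Eq.~\eqref{eq:Gamma}, so it survives when the cap is lifted.

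These theorems name the coefficient after the data are taken. An exponential gap also exists when both sides know the target from the start.

\begin{theorem}[Exponential advantage for one fixed observable]\label{thm:fixed}
Let $W(\alpha)=\sum_{j=1}^{2n}\cos(\sqrt{2\pi}\,\alpha_j)$ and $k>8$. With one qubit and probe energy $O(n^2k^2)$, the $k$th Fourier coefficient $\E_P\,e^{ikW(\alpha)}$ of this scalar can be learned from $O(1)$ queries to any signal. Any Gaussian-probe protocol with $m\le n$ idlers and any energy needs $\frac23(k/8)^{(n-m)/3}$ queries.
\end{theorem}

Finally, many physical modes are not required. Let the $n$ components of $\alpha$ act on one oscillator in $n$ consecutive time windows, so that a query is one pass of a waveform.

\begin{theorem}[Exponential advantage with one oscillator and one qubit]\label{thm:one}
One oscillator and one qubit, with energy $O(nk^2)$ per window, learn the order-$k$ spectrum of any $n$-window waveform from $O(1)$ queries. Without the qubit or an idler, the oscillator needs $\frac12(k+1)^{\Omega(n)}$ queries, even with unlimited squeezing, coherence across all $n$ windows, and arbitrary adaptive Gaussian operations between them.
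\end{theorem}

\section{Methods}

\subsection{Hardness from analytic response functions}

The Gaussian lower bound of Ref.~\cite{Kannan} computes the outcome distribution of a Gaussian measurement. We use a property of the probe alone. For a Gaussian probe, every outcome probability of every measurement is an entire function of the displacement, and its growth is set by the probe covariance. A contour shift then suppresses its response to high frequencies. A pure Gaussian probe with $m$ idlers always has $n-m$ directions in which this suppression is at least as strong as for the vacuum. The protocol may choose these directions, but a random lattice frequency has a large projection onto every choice with overwhelming probability.

\subsection{Reaching the quantum limit with one qubit}

The operators $e^{i\sqrt{2\pi}\hat x}$ and $e^{i\sqrt{2\pi}\hat p}$ commute, so one qubit can measure both phases before and after the signal acts~\cite{DTW,Kannan}. We repeat each measurement five times and reject outliers. The errors then have small variance, are independent of the signal, and can be divided out exactly. This lowers the energy from order $n^3$ in Ref.~\cite{Kannan} to the optimal order $n^2$.

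The matching lower bound must handle protocols that gradually discover the hidden frequency and steer their energy towards it. We therefore bound distinguishability using only the energy spent under the null hypothesis. The background noise of the signal makes this possible, because it damps the coherent growth of any difference between the hypotheses.

\section{Discussion}

For spectrum learning, one qubit does the work of $n$ entangled idlers, and no amount of squeezing or readout power substitutes for it. Relative to the echo of Ref.~\cite{Kannan}, the price is a longer control sequence with qubit measurement and reset. The energy-independent gap also needs many modes or windows that have no idler. Equation~\eqref{eq:Gamma} shows that this condition is necessary: with unlimited energy, the Gaussian cost is constant when $m=n$ and polynomial in $k$ when $n=1$.

Our theorems assume ideal control, but the advantage tolerates constant sensor noise. Known additive Gaussian noise of variance $\nu$ per quadrature multiplies $\lambda_P(\zeta)$ by $e^{-\nu|\zeta|^2/2}$. It therefore raises the cost of the qubit protocol by at most $e^{4\pi\nu nk^2}$. For $k=1$, $m=0$ and $\nu\le0.008$, this remains exponentially below the noiseless Gaussian bound $\frac12(10/9)^n$.

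\appendix
\numberwithin{theorem}{section}
\numberwithin{equation}{section}
\section*{Appendices}

\noindent\textbf{Roadmap.} Appendix~\ref{app:related} reviews related work, Appendix~\ref{app:prelim} defines the model, and Appendix~\ref{app:tools} develops the tools. Appendix~\ref{app:lower} proves the lower bounds and Appendix~\ref{app:upper} gives the protocols. Theorem~\ref{thm:main} follows from Theorems~\ref{thm:gausslb}(a) and~\ref{thm:qubit}. Theorem~\ref{thm:tight} follows from Theorems~\ref{thm:gausslb}, \ref{thm:alllb}, \ref{thm:qubit} and~\ref{thm:gaussub}. Theorem~\ref{thm:fixed} follows from Theorems~\ref{thm:fixedlb} and~\ref{thm:fixedub}(a), and Theorem~\ref{thm:one} from Theorems~\ref{thm:onelb} and~\ref{thm:qubit}.

\section{Overview and related works}\label{app:related}

\subsection{Single-mode learning}

Kannan \emph{et al.}~\cite{Kannan} treat one prescribed frequency, with capped Gaussian probes, Gaussian measurements and classical feedback. Polloreno and Smith~\cite{PS} find the optimal cost of that task at fixed mean energy, for Gaussian and for unrestricted sensors. Their results include the case $n=1$ of Theorem~\ref{thm:alllb}. Like their proof, ours couples the hypotheses by transporting the displacement and tracks the overlap of purifications. Their argument uses the energy under both hypotheses. To use only the null hypothesis we add a damping step, in the spirit of Regev and Schiff's bound for faulty oracles~\cite{RS}. Baiju \emph{et al.}~\cite{Baiju} prove single-mode lower bounds with arbitrary readout for classical probes and for a fixed squeezed probe. Mele \emph{et al.}~\cite{Mele} prove exponential lower bounds for waveform sensing with bounded squeezing. They allow control at arbitrary times, whereas Theorem~\ref{thm:one} allows it between windows.

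\subsection{Multimode learning and grid states}

Oh \emph{et al.}~\cite{Oh} show that learning all \emph{real} frequencies in a ball is exponentially hard without entanglement and easy with $n$ idlers. Related separations appear in Refs.~\cite{CDK,Park}. We borrow their hard instances, a Gaussian background with a hidden fringe. Their bound for non-Gaussian sensors does not conflict with Theorem~\ref{thm:main}, whose frequencies lie on a lattice. Trade-offs in the number of ancillas are known for Pauli channels~\cite{CZSJ}.

Grid states~\cite{GKP} can be prepared by phase estimation~\cite{TW} and sense both quadratures at once~\cite{DTW}. Appendix F.5 of Ref.~\cite{Kannan} runs phase estimation before and after the signal to learn real frequencies of signals concentrated in one lattice cell. It uses energy $\widetilde O(n^3)$ and obtains the gap $\exp(\Omega(n/\log n))$ from a bound of Ref.~\cite{Oh}. Our protocol refines theirs, using the known fact that repetition repairs the heavy tails of phase estimation~\cite{Berry}. For real frequencies of bounded signals, Corollary~\ref{cor:bounded} and Theorem~\ref{thm:fixedub}(b) give a gap $\exp(\Omega(n))$ once $k$ exceeds a constant.

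\section{Preliminaries and definitions}\label{app:prelim}

We use standard facts about Gaussian states~\cite{Weedbrook}. The quadratures $\hat z=(\hat x_1,\hat p_1,\dots,\hat x_n,\hat p_n)$ satisfy $[\hat x_j,\hat p_j]=i$, and $\hat n$ is the total photon number of the sensor. Put $\hat G=(\hat p_1,-\hat x_1,\dots,\hat p_n,-\hat x_n)$ and $D(\alpha)=e^{-i\alpha\cdot\hat G}$. Then
\[
D(\alpha)^\dagger\hat zD(\alpha)=\hat z+\alpha,\qquad \sum_j\hat G_j^2=2\hat n+n,
\]
and $D(\alpha)D(\beta)$ equals $D(\alpha+\beta)$ up to a phase. Throughout, $n,k\ge1$ are integers, $0<\epsilon\le1/20$, and
\[
\ell=\sqrt{2\pi},\qquad K=2k+1,\qquad \Lambda=\ell\{-k,\dots,k\}^{2n},\qquad P_0=\mathcal N(0,I_{2n}).
\]
We write $\Pi_U$ for the orthogonal projection onto a subspace $U\subseteq\R^{2n}$. All implied constants are universal.

\begin{definition}[Spectrum learning]
An $N$-query protocol alternates $N$ uses of $\rho\mapsto\E_{\alpha\sim P}D(\alpha)\rho D(\alpha)^\dagger$ with arbitrary channels on the sensor and a memory. It learns the order-$k$ spectrum if, for every $P$ and every $\zeta\in\Lambda$, it estimates $\lambda_P(\zeta)$ within $\epsilon$ with probability at least $2/3$. Only the final measurement may depend on $\zeta$. It has mean energy $E$ if, for every $P$, the expectations of $\hat n$ just before the queries sum to at most $NE$.
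\end{definition}

\begin{definition}[Gaussian-probe protocol]\label{def:gp}
A Gaussian-probe protocol with $m$ idlers and cap $E\le\infty$ has a memory made of $m$ modes and an arbitrary further register, which includes all classical records. Just before each query, its state must be a mixture of products $\psi\otimes\omega$. Here $\omega$ is any state of the further register, and $\psi$ is a pure Gaussian state of sensor and idlers in which the covariance matrix $V$ of $\hat G$ satisfies $\Tr V\le2E+n$.
\end{definition}

A Gaussian state with $\langle\hat n\rangle\le E$ is a mixture of such $\psi$. The definition therefore covers mixed Gaussian probes, and also Gaussian feedback that keeps the $n+m$ modes coherent between queries. Displacement energy and idler energy are free.

Let $\rho_P$ be the final state of a protocol. If it estimates a quantity that differs by more than $2\epsilon$ between $P$ and $P'$, then some event has probabilities differing by at least $1/3$. Hence
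\begin{equation}\label{eq:test}
\|\rho_P-\rho_{P'}\|_1\ge2/3.
\end{equation}
We also use two published estimates. The first sharpens a theorem of Rudelson and Vershynin~\cite{RV}.

\begin{fact}[Livshyts, Paouris and Pivovarov~\cite{LPP}]\label{fact:lpp}
If $X$ has independent coordinates with densities at most $\varrho$, and $\dim U=d$, then $\Pi_UX$ has density at most $(\sqrt2\varrho)^d$ on $U$. In particular $\E\,e^{-c|\Pi_UX|^2}\le(\varrho\sqrt{2\pi/c})^d$ for all $c>0$.
\end{fact}

\begin{fact}[Landau~\cite{Landau}]\label{fact:landau}
The Bessel functions satisfy $|J_a(x)|\le0.786\,x^{-1/3}$ for all integers $a$ and all $x>0$.
\end{fact}

\section{Phase-space response of Gaussian probes}\label{app:tools}

For a pure state $\psi$ of the sensor and any ancillas, and a bounded function $h$, define
\[
\tau_\psi(h)=\Big\|\int h(\alpha)\,D(\alpha)|\psi\rangle\langle\psi|D(\alpha)^\dagger\,dP_0(\alpha)\Big\|_1 .
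\]
This measures how strongly the best readout responds to the feature $h$. It plays the role that the accessible feature information has in Ref.~\cite{Kannan}.

\begin{lemma}[Hybrid bound]\label{lem:hybrid}
Let $g$ be a random real function with $|g|\le1$ and $\int g\,dP_0=0$. Every $N$-query Gaussian-probe protocol satisfies
\[
\E_g\|\rho_{(1+g)P_0}-\rho_{P_0}\|_1\le N\sup_\psi\E_g\,\tau_\psi(g),
\]
where $\psi$ ranges over the probes allowed by Definition~\ref{def:gp}.
\end{lemma}

\begin{proof}
Compare two runs that use $P_0$ before query $t$, use $(1+g)P_0$ after it, and differ at query $t$. Their common state before that query is $\int\psi\otimes\omega\,d\nu_t$, where $\nu_t$ does not depend on $g$. Just after it, they differ by at most $\int\tau_\psi(g)\,d\nu_t$ in trace norm. Later channels cannot increase this distance. Sum over $t$ and average over $g$.
\end{proof}

Call $\psi$ \emph{$(U,b)$-narrow} if, for every $v\in U$, the observable $v\cdot\hat G$ is normally distributed in $\psi$ with variance at most $b|v|^2$.

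\begin{lemma}[Unresolved directions]\label{lem:narrow}
A probe allowed by Definition~\ref{def:gp} is $(U,b)$-narrow for each of the following:
(a) $b=1/2$ and some $U$ of dimension $n-m$, if $m\le n$;
(b) $b=(2E+n)/n$ and some $U$ of dimension $n$;
(c) $b=2E+n$ and $U=\R^{2n}$.
\end{lemma}

\begin{proof}
The covariance matrix of all $2n+2m$ generators is $\frac12\mathsf S\mathsf S^T$ with $\mathsf S$ symplectic. The eigenvalues of $\mathsf S\mathsf S^T$ come in reciprocal pairs, so this form is at most $1/2$ on a subspace of dimension $n+m$. The sensor directions have codimension $2m$, and intersecting gives (a). The $n$ smallest eigenvalues of $V$ are at most $\Tr V/n$, and all are at most $\Tr V$. This gives (b) and (c).
\end{proof}

\begin{lemma}[Response of a narrow probe]\label{lem:response}
Let $\psi$ be $(U,b)$-narrow and let $d=\dim U$.
\begin{enumerate}
\item[(a)] For every $\zeta\in\R^{2n}$, $\ \tau_\psi(e^{i\zeta\cdot\alpha})\le\exp\big(-|\Pi_U\zeta|^2/(2+8b)\big)$.
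\item[(b)] If $b=1/2$, $h$ is bounded, and $\widehat H$ is the unitary Fourier transform of $H=h\sqrt{P_0}$, then
\[
\tau_\psi(h)^2\le2^{d/2}\int|\widehat H(\xi)|^2e^{-|\Pi_U\xi|^2/5}\,d\xi .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By duality, $\tau_\psi(h)$ is the supremum of $|\int fh\,dP_0|$ over the response functions $f(\alpha)=\langle\psi|D(\alpha)^\dagger OD(\alpha)|\psi\rangle$ with $\|O\|\le1$. Fix $v\in U$ and put $\hat g=v\cdot\hat G-\langle v\cdot\hat G\rangle_\psi$. For real $z$,
\[
f(\alpha+zv)=\big\langle e^{-i\bar z\hat g}\psi\big|\,D(\alpha)^\dagger OD(\alpha)\,\big|e^{-iz\hat g}\psi\big\rangle .
\]
Since $\hat g$ is a centered normal variable in $\psi$, we have $\|e^{y\hat g}\psi\|\le e^{by^2|v|^2}$ for real $y$. The right side above is therefore entire in $z$, and
\begin{equation}\label{eq:growth}
|f(\alpha+zv)|\le e^{2b|v|^2(\operatorname{Im}z)^2}.
\end{equation}
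The Gaussian density is also entire, with $|P_0(\alpha+iv)|=P_0(\alpha)e^{|v|^2/2}$. Its decay lets us shift the integral along each line parallel to $v$ by $iv$.

For (a), the shift gives
\[
\Big|\int fe^{i\zeta\cdot\alpha}\,dP_0\Big|\le\exp\big(-\zeta\cdot v+\tfrac12(1+4b)|v|^2\big).
\]
Choose $v=\Pi_U\zeta/(1+4b)$.

For (b), let $F=f\sqrt{P_0}$. The same shift shows that $F(\cdot+iv)$ has Fourier transform $e^{-v\cdot\xi}\widehat F(\xi)$. Plancherel's theorem and Eq.~\eqref{eq:growth} give
\[
\int|\widehat F(\xi)|^2e^{-2v\cdot\xi}\,d\xi\le e^{5|v|^2/2}\qquad(v\in U).
\]
Averaging over $v\sim\mathcal N(0,\Pi_U/10)$ yields $\int|\widehat F|^2e^{|\Pi_U\xi|^2/5}\,d\xi\le2^{d/2}$. Now apply Cauchy--Schwarz to $\int fh\,dP_0=\int\widehat F(-\xi)\widehat H(\xi)\,d\xi$.
\end{proof}

\begin{lemma}[Projections of a random frequency]\label{lem:ball}
Let $\zeta$ be uniform on $\Lambda$, let $\dim U=d$, fix $\xi\in\R^{2n}$, and put $\Phi(c)=\E_\zeta\,e^{-c|\Pi_U(\zeta+\xi)|^2}$. Then
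\[
\Phi(1/6)\le(2.7/K)^d,\qquad\Phi(c)\le(1+cK^2)^{-d/15}\quad(0<c\le1/6).
\]
\end{lemma}

\begin{proof}
Let $w$ be uniform on $[-\ell/2,\ell/2]^{2n}$. The vector $X=\zeta+\xi+w$ has independent coordinates with densities at most $1/(\ell K)$, and $\E_w|\Pi_UX|^2=|\Pi_U(\zeta+\xi)|^2+\pi d/6$. Jensen's inequality and Fact~\ref{fact:lpp} give
\[
\Phi(c)\le e^{\pi cd/6}\,\E\,e^{-c|\Pi_UX|^2}\le\Big(\frac{e^{\pi c/6}}{K\sqrt c}\Big)^d .
\]
The first claim follows from $\sqrt6\,e^{\pi/36}<2.7$. For the second, let $x=cK^2$. If $x\ge3/2$, then $\Phi(c)\le(1.1/\sqrt x)^d\le(1+x)^{-d/15}$. If $x<3/2$, put $c_0=3/(2K^2)\le1/6$, so that $\Phi(c_0)\le0.9^d$. Jensen's inequality then gives $\Phi(c)\le\Phi(c_0)^{c/c_0}\le0.9^{2dx/3}\le(1+x)^{-d/15}$.
\end{proof}

\section{Hardness of learning}\label{app:lower}

\subsection{Hardness of learning with Gaussian probes}

\begin{theorem}\label{thm:gausslb}
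Consider an $N$-query Gaussian-probe protocol with $m$ idlers and cap $E$.
\begin{enumerate}
\item[(a)] If it learns the order-$k$ spectrum and $m\le n$, then $N\ge\frac12(K/2.7)^{n-m}$, even for $E=\infty$.
\item[(b)] If it learns the order-$k$ spectrum and $E\ge n$, then $N\ge\frac12\big(1+nK^2/(26E)\big)^{n/15}$.
\item[(c)] If it estimates $\lambda_P(\zeta)$ for all $P$ at one prescribed $\zeta\in\R^{2n}$ with $|\zeta|\ge1$, then $N\ge\frac23\exp\big(|\zeta|^2/(16E+8n+2)\big)$.
\end{enumerate}
In particular, spectrum learning with $m\le n\le E$ needs $N\ge\frac12e^{\Omega(\Gamma)}$.
\end{theorem}

\begin{proof}
Let $P_\zeta=(1+\sin\zeta\cdot\alpha)P_0$. For $|\zeta|\ge1$,
\[
|\lambda_{P_\zeta}(\zeta)-\lambda_{P_0}(\zeta)|=\tfrac12\big(1-e^{-2|\zeta|^2}\big)>0.4>2\epsilon,
\]
so Eq.~\eqref{eq:test} applies. By the triangle inequality, the bound of Lemma~\ref{lem:response}(a) also holds for $\sin\zeta\cdot\alpha$. Lemmas~\ref{lem:hybrid} and~\ref{lem:narrow}(c) now give (c).

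A uniform $\zeta\in\Lambda$ is nonzero with probability at least $8/9$. For spectrum learning, Lemma~\ref{lem:hybrid} therefore gives
\begin{equation}\label{eq:master}
\frac12<\frac89\cdot\frac23\le N\sup_\psi\E_\zeta\exp\Big(-\frac{|\Pi_U\zeta|^2}{2+8b}\Big),
\end{equation}
where $U$ depends on $\psi$ but not on $\zeta$. Lemmas~\ref{lem:narrow}(a) and~\ref{lem:ball} give (a). Lemmas~\ref{lem:narrow}(b) and~\ref{lem:ball} give (b), because there $2+8b\le26E/n$.

Finally, apply (c) to a corner of $\Lambda$, where $|\zeta|^2=4\pi nk^2$. Each of the three terms of $\Gamma$ is then $O(\log2N)$.
\end{proof}

\begin{corollary}[Bounded signals]\label{cor:bounded}
Even if $P$ is promised to be supported in $[-1,1]^{2n}$, an idler-free Gaussian-probe protocol of any energy needs $N\ge\frac12(ck)^n$ queries to learn the spectrum, for a universal $c>0$.
\end{corollary}

\begin{proof}
Replace $P_0$ by the product $P_0'$ of $2n$ triangular densities $(1-|u|)_+$. Lemma~\ref{lem:hybrid} holds for any reference law. For nonzero $\zeta\in\Lambda$, the gap between the coefficients is $\frac12(1-\lambda_{P_0'}(2\zeta))\ge\frac12(1-\frac1{2\pi})>0.4$. Each one-dimensional factor of $P_0'/P_0$ is Lipschitz with compact support, so it has an integrable Fourier transform. Thus $P_0'/P_0=\int q(\xi)e^{i\xi\cdot\alpha}d\xi$ with $\|q\|_1\le C^n$ for a universal $C$. The response to $e^{i\zeta\cdot\alpha}$ under $P_0'$ is at most $\int|q(\xi)|\,\tau_\psi(e^{i(\zeta+\xi)\cdot\alpha})\,d\xi$. By Lemmas~\ref{lem:narrow}(a), \ref{lem:response}(a) and~\ref{lem:ball}, its average over $\zeta$ is at most $(2.7C/K)^n$. Conclude as in Eq.~\eqref{eq:master}.
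\end{proof}

\subsection{Hardness of learning one fixed observable}

\begin{theorem}\label{thm:fixedlb}
Let $k\ge8$ and $h=e^{ikW}$. A Gaussian-probe protocol with $m\le n$ idlers that estimates $\E_Ph$ within $\epsilon$ with probability $2/3$, for all $P$, needs $N\ge\frac23(k/8)^{(n-m)/3}$ queries.
\end{theorem}

\begin{proof}
The function $H=h\sqrt{P_0}$ has unit $L^2$ norm and is a product of $2n$ identical factors. By the expansion $e^{ik\cos\theta}=\sum_ai^aJ_a(k)e^{ia\theta}$, each factor has Fourier transform
\[
(2/\pi)^{1/4}\sum_{a\in\mathbb Z}i^aJ_a(k)\,e^{-(\xi-\ell a)^2}.
\]
By Poisson summation, $\sum_ae^{-(\xi-\ell a)^2}$ is largest at $\xi=0$, where it is below $1.004$. Fact~\ref{fact:landau} then shows that $|\widehat H|^2$ is a product of probability densities bounded by $k^{-2/3}/2$. With $d=n-m$, Lemmas~\ref{lem:narrow}(a) and~\ref{lem:response}(b) and Fact~\ref{fact:lpp} give
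\[
\tau_\psi(h)^2\le2^{d/2}\big(\tfrac12k^{-2/3}\sqrt{10\pi}\big)^d\le(4k^{-2/3})^d .
\]
Hence $\tau_\psi(h)\le(8/k)^{d/3}$.

Let $\mu=\E_{P_0}h$ and $g=\frac12\re(h-\mu)$. Then $|g|\le1$ and $g$ has mean zero. The operator defining $\tau_\psi(h)$ has trace $\mu$, so $|\mu|\le\tau_\psi(h)$ and therefore $\tau_\psi(g)\le\tau_\psi(h)$.

It remains to check that $P_0$ and $(1+g)P_0$ have separated targets. For $u\sim\mathcal N(0,1)$ and $x\ge8$,
\[
|\E\,e^{ix\cos\ell u}|\le0.393\sum_ae^{-\pi a^2}<0.43 .
\]
There are at least two coordinates, so $|\mu|$ and $|\E_{P_0}h^2|$ are below $1/5$. The real parts of the targets thus differ by
\[
\tfrac12\operatorname{Var}_{P_0}(\re h)\ge\tfrac12\big(\tfrac12-\tfrac1{10}-\tfrac1{25}\big)=0.18>2\epsilon .
\]
Equation~\eqref{eq:test} and Lemma~\ref{lem:hybrid} complete the proof.
\end{proof}

\subsection{Hardness of learning waveforms with one oscillator}

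In this subsection each query starts with the oscillator in a fresh Gaussian state and ends with a Gaussian measurement. Between windows the protocol may append Gaussian ancillas, apply any Gaussian unitary, and homodyne or discard each ancilla. Every choice may depend on all earlier outcomes, and energy is unlimited.

\begin{theorem}\label{thm:onelb}
Such a protocol needs $N\ge\frac12(1+K^2/10)^{n/30}$ queries to learn the order-$k$ spectrum.
\end{theorem}

\begin{proof}
We may purify all mixed preparations and homodyne every discarded mode, since the protocol can ignore the extra outcomes. Given the outcomes and displacements, the oscillator is then always in a pure Gaussian state.

Fix the internal randomness, the earlier transcript and the record $y$ of the current query. These determine the operations used in the query. The likelihood $\alpha\mapsto p(y|\alpha)$ equals that of the nonadaptive circuit that always uses those operations. The record of that circuit is Gaussian, with mean affine in $\alpha$ and fixed covariance. Let $\mathsf J$ be its Fisher information matrix. Under the prior $P_0$, the posterior of $\alpha$ given $y$ is Gaussian with covariance $(I+\mathsf J)^{-1}$.

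In the nonadaptive circuit, the conditional covariance of the oscillator entering window $i$ does not depend on outcomes or displacements. By purity, some unit vector $u_i$ in the phase plane of that window has a generator of variance at most $1/2$. Earlier outcomes do not depend on the displacement in that window. The Fisher information of any measurement on a unitary family is at most four times the variance of the generator~\cite{BC}, so $u_i^T\mathsf Ju_i\le2$.

The $u_i$ are orthonormal, so the restriction of $\mathsf J$ to their span has trace at most $2n$. Hence $v^T\mathsf Jv\le4|v|^2$ on a subspace $U$ of dimension at least $n/2$. Taking $v=\Pi_U\zeta/5$ gives
\[
\zeta^T(I+\mathsf J)^{-1}\zeta\ge2\zeta\cdot v-v^T(I+\mathsf J)v\ge|\Pi_U\zeta|^2/5 .
\]
Therefore $|\E_{P_0}[\sin\zeta\cdot\alpha\mid y]|\le e^{-|\Pi_U\zeta|^2/10}$.

Replacing $P_0$ by $P_\zeta$ in this query changes the law of its record by $\E_y|\E_{P_0}[\sin\zeta\cdot\alpha\mid y]|$ in $L^1$, where $y$ is drawn under $P_0$. In the hybrids of Lemma~\ref{lem:hybrid} the earlier transcript is also drawn under $P_0$, so $U$ is independent of $\zeta$. As in Eq.~\eqref{eq:master}, Lemma~\ref{lem:ball} gives $\frac12\le N(1+K^2/10)^{-n/30}$.
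\end{proof}

\subsection{Lower bound for all quantum protocols}

\begin{theorem}\label{thm:alllb}
Every protocol of mean energy $E$ that learns the order-$k$ spectrum satisfies
\[
N=\Omega\Big(\frac1{\epsilon^2}\Big(1+\frac{n^2k^2}{E+n}\Big)\Big).
\]
The energy constraint is needed only for the signal $P_0$.
\end{theorem}

\begin{proof}
Fix a corner $\zeta\in\{\pm\ell k\}^{2n}$. The coefficients of $P_0$ and $(1+5\epsilon\sin\zeta\cdot\alpha)P_0$ at $\zeta$ differ by more than $2\epsilon$, and the relative entropy of the second law to the first is at most $25\epsilon^2$. By Pinsker's inequality, even exact samples of $\alpha$ require $N=\Omega(\epsilon^{-2})$. We turn to the energy term.

\emph{Hypotheses.} Put $\eta=7\epsilon\le0.35$, $u=\zeta/|\zeta|^2$ and $\hat g=u\cdot\hat G$. Draw $y\sim\mathcal N(0,\eta^2)$ and $\beta\sim\mathcal N(0,I-\eta^2uu^T)$ independently, so that $\beta+yu\sim P_0$. Let $\theta=\zeta\cdot\beta$ and $\delta=\eta\sin\theta$, and let $P_1$ be the law of $\beta+(y+\delta)u$. Then
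\[
\lambda_{P_1}(\zeta)-\lambda_{P_0}(\zeta)=e^{-\eta^2/2}\,\E\big[e^{i\theta}(e^{i\delta}-1)\big].
\]
The variable $\theta$ is centered normal with variance above $12$, so $\E\sin^2\theta>0.49$. Since $|e^{i\delta}-1-i\delta|\le\delta^2/2$, the difference has modulus at least
\[
e^{-\eta^2/2}\,\eta(1-\eta/2)\,\E\sin^2\theta>\eta/3>2\epsilon .
\]

\emph{Purification.} Make all operations of the protocol isometries. Dilate a query to $P_i$ as $T_iT$, where
\[
T\phi=\big(y\mapsto e^{-iy\hat g}\phi\big),\quad T_0\phi=\big(\beta\mapsto D(\beta)\phi\big),\quad T_1\phi=\big(\beta\mapsto D(\beta)e^{-i\delta\hat g}\phi\big).
\]
Each map adds a fresh register, the $L^2$ space of the law of $y$ or of $\beta$. Because $\delta$ is symmetric, the operator $R=T_0^\dagger T_1=\E\cos(\delta\hat g)$ satisfies $0\le I-R\le\eta^2\hat g^2/2$.

Let $\Psi^0,\Psi^1$ be the final vectors. Equation~\eqref{eq:test} forces $|\langle\Psi^1|\Psi^0\rangle|\le\sqrt8/3$. Define
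\[
Q=\eta^2\sum_{t=1}^N\langle\hat g^2\rangle_t,
\]
where $\langle\cdot\rangle_t$ is the expectation just before query $t$ under $P_0$.

\emph{Damping.} Let $\phi^i$ be $\Psi^i$ with every $y$ register projected onto the constant function. This amounts to replacing each $T$ by the contraction $Z=\E\,e^{-iy\hat g}=e^{-\eta^2\hat g^2/2}$. Write $\phi_t^i$ for the damped vectors before query $t$, and $\Delta_t=\phi_t^0-\phi_t^1$. The projections commute with $\hat g$, so $\langle\phi_t^0|\hat g^2|\phi_t^0\rangle\le\langle\hat g^2\rangle_t$. Since $I-Z^2\le\eta^2\hat g^2$, we get $1-\|\phi^0\|^2\le Q$.

Put $B=Z^2(I-R)$, so that $0\le B\le\eta^2\hat g^2/2$. Expanding $\|T_0Z\phi_t^0-T_1Z\phi_t^1\|^2$ gives
\begin{align*}
\|\Delta_{t+1}\|^2&=\|Z\Delta_t\|^2+2\re\langle\phi_t^0|B|\phi_t^0-\Delta_t\rangle\\
&\le\langle\Delta_t|Z^2+B|\Delta_t\rangle+3\langle\phi_t^0|B|\phi_t^0\rangle .
\end{align*}
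Moreover $Z^2+B\le e^{-\eta^2\hat g^2}(I+\eta^2\hat g^2/2)\le I$. Summing over $t$ gives $\|\phi^0-\phi^1\|^2\le3Q/2$. Consequently
\[
\frac{\sqrt8}3\ge\re\langle\phi^1|\phi^0\rangle-\|\Psi^0-\phi^0\|\ge1-Q-\sqrt{3Q/2}-\sqrt Q,
\]
which implies $Q\ge1/1600$.

\emph{Averaging.} The run under $P_0$ does not depend on $\zeta$. Averaged over the corners, $\hat g^2$ becomes $(2\hat n+n)/(8\pi n^2k^2)$. Hence
\[
\frac{49\epsilon^2N(2E+n)}{8\pi n^2k^2}\ge\frac1{1600}.\qedhere
\]
\end{proof}

\section{Learning with and without the qubit}\label{app:upper}

\subsection{Learning with single-qubit control}

A control operation is a qubit-controlled displacement of one mode. The qubit can also be rotated, measured and reset.

\begin{lemma}[Modular sampling]\label{lem:sample}
Let $M\ge2$ be a power of two. One query, with one qubit, $20n\log_2M$ control operations and probe energy at most $50\pi nM^2$, produces
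\[
Y=\ell\alpha+w\pmod{2\pi}.
\]
The $2n$ errors $w_j$ are i.i.d.\ and independent of $\alpha$. Their law is known and symmetric, with variance $\sigma^2\le C_0/M^2$ for a universal $C_0$.
\end{lemma}

\begin{proof}
The displacement operators $S_j=e^{i\ell\hat z_j}$ commute because $\ell^2=2\pi$, and $D(\alpha)^\dagger S_jD(\alpha)=e^{i\ell\alpha_j}S_j$.

\emph{One run.} Phase estimation of a unitary $S$ has Kraus operators
\[
\frac1M\sum_{t=0}^{M-1}\big(e^{-2\pi ib/M}S\big)^t=\prod_{r=0}^{\log_2M-1}\frac{I+(e^{-2\pi ib/M}S)^{2^r}}2,\qquad b=0,\dots,M-1 .
\]
One qubit implements the factors in decreasing order of $r$, each with one controlled power of $S$ and one measurement that fixes the next bit of $b$~\cite{GN}. Apply this to $S=e^{-i\chi}S_j$ with a uniformly random angle $\chi$, and output $\chi+2\pi b/M$. At every eigenphase $\theta$ of $S_j$, the error $x\in[-\pi,\pi)$ of the output has density
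\[
\frac{\sin^2(Mx/2)}{2\pi M\sin^2(x/2)}\le\frac\pi{2Mx^2}.
\]
It therefore exceeds $a$ in absolute value with probability at most $\pi/(Ma)$.

\emph{Five runs.} Repeat five times. Keep the output whose circular distance to the second nearest of the other four is smallest, breaking ties by index. The rule commutes with rotations of the circle, so the law of its error does not depend on $\theta$. Suppose three outputs lie within $a$ of $\theta$. Then the kept output has two others within $2a$ of it. Two triples among five outputs must intersect, so the kept output lies within $3a$ of $\theta$. Its error thus exceeds $3a$ with probability at most $10(\pi/(Ma))^3$. Integrating this tail gives a second moment $O(M^{-2})$.

\emph{One query.} Start from the vacuum and estimate the phase of every $S_j$ in this way. Make the query, estimate all phases again, and let $Y$ be the second estimate minus the first. All Kraus operators are functions of the commuting $S_j$. Moving $D(\alpha)$ past the second set replaces $S_j$ by $e^{i\ell\alpha_j}S_j$. By the spectral theorem, the outcomes are distributed as if a vector $\theta$ were drawn once and all runs on $\theta_j$ and on $\theta_j+\ell\alpha_j$ were independent. Each $w_j$ is then a difference of two independent errors with the same fixed law.

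\emph{Energy.} Averaged over its outcome, a run acts as $\rho\mapsto M^{-1}\sum_{t<M}S_j^t\rho S_j^{-t}$. The averaged probe is therefore a mixture of coherent states whose $2n$ quadrature means are at most $5\ell M$ in absolute value. Each has energy at most $50\pi nM^2$.
\end{proof}

\begin{theorem}\label{thm:qubit}
With one qubit and probe energy $E_*=O(n^2k^2)$, the order-$k$ spectrum can be learned from $\lceil12/\epsilon^2\rceil$ queries, with $O(n\log(2nk))$ control operations per query. At any mean energy $E>0$, $O(\epsilon^{-2}(1+n^2k^2/E))$ queries suffice. The same holds for an $n$-window waveform on one oscillator.
\end{theorem}

\begin{proof}
Let $M\ge2$ be the least power of two with $M^2\ge2C_0nk^2$. For $\zeta=\ell a\in\Lambda$ the vector $a$ is integral, so Lemma~\ref{lem:sample} gives
\[
\E\,e^{ia\cdot Y}=\kappa_a\lambda_P(\zeta),\qquad\kappa_a=\E\cos(a\cdot w)\ge1-\tfrac12|a|^2\sigma^2\ge\tfrac12 .
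\]
The number $\kappa_a$ is known. Hence $e^{ia\cdot Y}/\kappa_a$ is an unbiased estimator of modulus at most $2$. By Chebyshev's inequality, the mean of $N_0=\lceil12/\epsilon^2\rceil$ samples succeeds with probability at least $2/3$.

If $E<E_*$, add vacuum queries until there are $\lceil N_0E_*/E\rceil$ in total, as Ref.~\cite{PS} does for squeezed probes. Finally, the protocol treats the modes separately. One oscillator, reset before each window, can therefore play the part of each mode in turn, with energy $O(nk^2)$ per window.
\end{proof}

By Hoeffding's inequality and a union bound, $O(\epsilon^{-2}n\log K)$ queries at energy $E_*$ make all $K^{2n}$ estimates accurate simultaneously.

\begin{theorem}\label{thm:fixedub}
With one qubit, probe energy $O(n^2k^2/\epsilon^2)$ and $O(\epsilon^{-2})$ queries, one can estimate within $\epsilon$, with probability $2/3$:
(a) $\E_Pe^{ikW}$ for any $P$;
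(b) $\lambda_P(\zeta)$ for any real $\zeta\in[-\ell k,\ell k]^{2n}$ named after the queries, if $P$ is supported in $[-1,1]^{2n}$.
\end{theorem}

\begin{proof}
For (a), average $\exp(ik\sum_j\cos Y_j)$. By Taylor's theorem, $\sum_j\cos Y_j-W(\alpha)$ equals $-\sum_jw_j\sin\ell\alpha_j$ up to an error of at most $|w|^2/2$. The $w_j$ are independent and centered, so the bias is at most $k(\sqrt{2n}\,\sigma+n\sigma^2)$.

For (b), average $e^{i\zeta\cdot Y/\ell}$ with each $Y_j$ taken in $[-\pi,\pi)$. Since $\ell/2>5/4$, we have $Y=\ell\alpha+w$ exactly unless some $|w_j|>\ell/4$. That event has probability at most $6n\sigma^2$. The bias is therefore at most $k\sqrt{2n}\,\sigma+12n\sigma^2$.

In both cases some $M=O(k\sqrt n/\epsilon)$ makes the bias at most $\epsilon/2$, and Chebyshev's inequality bounds the sampling error.
\end{proof}

\subsection{Matching the Gaussian lower bound}

The last protocol guesses the frequency coarsely and squeezes along the guess. Two-mode squeezing, as in Ref.~\cite{Oh}, covers the remainder.

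\begin{theorem}\label{thm:gaussub}
For $m\le n\le E<\infty$, Gaussian probes with $m$ idlers and cap $E$, followed by homodyne detection, learn the order-$k$ spectrum from $O(\epsilon^{-2})\,e^{O(\Gamma)}$ queries.
\end{theorem}

\begin{proof}
Pair the first $m$ modes with idlers and let $r=\lceil\sqrt{E/n}\,\rceil$. To each $\zeta\in\Lambda$ associate a guess $\gamma$ by rounding its first $2m$ coordinates towards zero to multiples of $\ell r$. Since $\lfloor k/r\rfloor\le k^2/r^2\le s$, there are at most $K^{2(n-m)}(1+2s)^{2n}=e^{O(\Gamma)}$ guesses. Each rounding error is at most $\ell\min(r-1,k)$, so
\[
|\gamma|^2\le4\pi Es,\qquad|\zeta-\gamma|^2\le4\pi E\min(1,s).
\]

For a given $\gamma$ we measure $n+m$ orthonormal commuting quadratures $\hat Y$. On each pair these are $(\hat x-\hat x')/\sqrt2$ and $(\hat p+\hat p')/\sqrt2$, where primes denote the idler. On each unpaired mode we take the quadrature along the corresponding block of $\gamma$, or any quadrature if that block vanishes. The signal shifts $\hat Y$ by $A\alpha$ for a known matrix $A$. For every $\zeta$ with guess $\gamma$ there are vectors $\tilde\gamma,\tilde\zeta$ such that
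\[
A^T\tilde\gamma=\gamma,\quad A^T\tilde\zeta=\zeta,\quad|\tilde\gamma|^2\le2|\gamma|^2,\quad|\tilde\zeta-\tilde\gamma|^2\le2|\zeta-\gamma|^2,
\]
and $\tilde\gamma$ depends only on $\gamma$.

Let $u$ be a unit vector parallel to $\tilde\gamma$, arbitrary if $\tilde\gamma=0$, and put $\mathsf J=(E/n)I+E\,uu^T$. Prepare the Gaussian state with wavefunction proportional to $e^{-y^T\mathsf Jy/4}$ in the $\hat Y$ basis. Since $\mathsf J\ge I$, its total photon number is
\[
\tfrac12\Tr(\mathsf J^{-1}+\mathsf J/4-I)\le\Tr\mathsf J/8\le E .
\]
After the query, $\tilde\zeta\cdot Y$ equals $\zeta\cdot\alpha$ plus independent centered Gaussian noise of known variance
\[
v=\tilde\zeta^T\mathsf J^{-1}\tilde\zeta\le\frac{2|\tilde\gamma|^2}E+\frac{2n|\tilde\zeta-\tilde\gamma|^2}E\le v_*:=16\pi\big(s+n\min(1,s)\big)=O(\Gamma).
\]
Thus $e^{v/2}e^{i\tilde\zeta\cdot Y}$ is unbiased for $\lambda_P(\zeta)$, with variance at most $e^{v_*}$. By Chebyshev's inequality, it suffices to spend $\lceil3e^{v_*}/\epsilon^2\rceil$ queries on every guess.
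\end{proof}

\section{Open directions}

The constants in the Gaussian exponent remain to be determined, as does the optimal cost below one photon per mode. Theorem~\ref{thm:one} allows control only between windows, and it would be interesting to extend it to the continuous-time model of Ref.~\cite{Mele}. For experiments, the main question is how much qubit error the exponential ratio of Theorem~\ref{thm:main} can tolerate.

\end{document}
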